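\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,a4wide,enumerate}

\newcommand{\PLS}{{\it plts}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\dpw}{\text{d-pw}}
\newcommand{\bigo}{\ensuremath{\mathcal{O}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof~}}{\null\hfill $\Box$\par\medskip}

\begin{document}

\title{Complexity of the FIFO Stack-Up Problem\\ with Two Bins per Pallet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the FIFO stack-up problem, labeled bins are taken from the fronts of $k$
sequences and collected on one pallet per label, and at most $p$ pallets may
be unfinished at any time. Every pallet has at least two bins. Gurski,
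Rethmann, and Wanke proved the problem NP-complete for at most 6 bins per
pallet and asked about smaller bounds. The bound was later lowered to 5.

We show that the problem is NP-complete for 2 bins per pallet and sequences of
length at most 3, and for 3 bins per pallet and sequences of length 2. Both
results hold even if the sequence graph is an orientation of a planar cubic
graph. This gives a dichotomy for all combinations of bounds on the number of
bins per pallet, the number of sequences per pallet, and the sequence length.
If planarity is not required, every instance can be transformed into either of
the two restricted forms so that the optimum grows by exactly one. For
sequences of unbounded length, we show that the problem is W[SAT]-hard in the
parameter $k$, again with 2 bins per pallet. For every fixed $k$ it can be
decided in deterministic logarithmic space.

\bigskip
\noindent
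{\bf Keywords:} computational complexity; stack-up systems; directed
pathwidth; planar digraphs; parameterized complexity
\end{abstract}

\section{Introduction}

A FIFO palletizing system receives bins on $k$ buffer conveyors. Each bin is
destined for one pallet, and only the foremost bin of a conveyor can be picked
up. A pallet occupies one of $p$ stack-up places from the arrival of its first
bin until the arrival of its last. The FIFO stack-up problem asks whether the
conveyors can be emptied with the available places.

Gurski, Rethmann, and Wanke \cite{GRW13} showed that the minimum number of
places exceeds the directed pathwidth of the so-called sequence graph by one.
They deduced that the problem is NP-complete even with at most 6 bins per
pallet, and they asked for its complexity with at most $c$ bins per pallet,
$1<c<6$. They also showed that it is polynomial for fixed $p$, using the
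algorithm of Tamaki \cite{Tam11}, and that it belongs to NL for fixed $k$.

Two further restrictions are studied in \cite{GRW15}: the length $N$ of the
sequences, and the number $d$ of sequences over which one pallet may be spread.
There the problem is shown to be hard for $N=2$ and for $d=6$, and easy for
$N=1$ and for $d=1$. The cases $2\le d\le 5$ are left open. The best bounds
known to us are due to Gurski, Rehs, and Rethmann
\cite[Lemma 3.14 and Section 5.2]{GRR18}, who obtain hardness for $c=5$ and
for $d=3$. These proofs all produce symmetric sequence graphs and rest on the
hardness of pathwidth for planar graphs of maximum degree 3 \cite{MS88}.

\medskip
In this paper we settle every combination of bounds on $c$, $d$, and $N$, see
Table \ref{tab}. In particular, the problem is hard for $c=2$, the smallest
value that the model admits.

\begin{table}[hbt]
\centering
\begin{tabular}{|l||c|c|c|}
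\hline
 & $N=1$ & $N=2$ & $N\ge 3$\\
\hline\hline
$\min\{c,d\}=1$ & P & P & P\\
$\min\{c,d\}=2$ & P & P & NP-complete\\
$\min\{c,d\}\ge3$ & P & NP-complete & NP-complete\\
\hline
\end{tabular}
\caption{Complexity for at most $c\ge2$ bins per pallet, at most $d$ sequences
per pallet, and at most $N$ bins per sequence (Theorem \ref{th-dich}).}
\label{tab}
\end{table}

In Section \ref{sec-models} we introduce the {\em ring graphs} of a digraph.
They arise by the familiar device of replacing vertices by cycles. We show that
the directed pathwidth grows by exactly one if all arcs are doubled and the
cycles are suitably ordered.

In Section \ref{sec-hard} we use this to transform any instance into one with
$(c,N)=(2,3)$ or with $(c,N)=(3,2)$ that needs exactly one more place. A second
way to order the cycles yields NP-completeness for planar sequence graphs.
Thus directed pathwidth is NP-complete on orientations of planar cubic graphs,
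a class on which feedback vertex set is polynomial (see \cite{BCX26}).

In Section \ref{sec-bounded} we turn to few but long sequences. For fixed $k$
we improve the bound NL of \cite{GRW13} to deterministic logarithmic space. We
then show that two bins per pallet already make the problem W[SAT]-hard in the
parameter $k$, and hence W[$t$]-hard for every $t$.

\section{Preliminaries}

We follow the notation of \cite{GRW13}. Let $Q=(q_1,\ldots,q_k)$ be a list of
sequences of pairwise distinct {\em bins}, each destined for one {\em pallet}.
There are $n$ bins and $m$ pallets, and every pallet has at least two bins.
In an input the pallets are numbered $1,\ldots,m$. We write $[t_1,\ldots,t_r]$
for a sequence of bins destined for $t_1,\ldots,t_r$, and $\PLS(Q)$ for the set
of pallets.

A {\em configuration} is a vector $x=(x_1,\ldots,x_k)$ of integers with
$0\le x_i\le|q_i|$. It indicates that the first $x_i$ bins of $q_i$ have been
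removed. A pallet is {\em open} if some but not all of its bins have been
removed, and {\em closed} if all have. A {\em processing} leads from
$(0,\ldots,0)$ to $(|q_1|,\ldots,|q_k|)$ by removing one bin at a time. By
$\opt(Q)$ we denote the least $p$ such that some processing never has more than
$p$ open pallets.

\subsection*{The FIFO Stack-up Problem}

\begin{description}
\item[Name] {\sc FIFO stack-up}
\item[Instance] A list $Q$ of sequences of labeled bins and a positive integer $p$.
\item[Question] Is $\opt(Q)\le p$?
\end{description}

The problem is in NP. We call $Q$ a {\em $(c,d,N)$-list} if every pallet has at
most $c$ bins, every pallet occurs in at most $d$ sequences, and every sequence
has at most $N$ bins.

An {\em interval model} of a digraph $G$ assigns to each vertex $v$ a nonempty
closed interval $I(v)=[\alpha(v),\beta(v)]$ such that
\[
\alpha(u)\le\beta(v)\quad\text{for every arc }(u,v).
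\]
Its {\em load} is the largest number of intervals with a common point, and
$w(G)$ is the least load of an interval model. Interval models are a
restatement of directed path-decompositions, with $I(v)$ the range of bags that
contain $v$. So $w(G)=\dpw(G)+1$, where $\dpw$ denotes directed pathwidth. By
enlarging the intervals slightly, we can make all $2|V(G)|$ endpoints distinct
without changing the load.

For an undirected graph $F$, the digraph $\overleftrightarrow{F}$ has two
opposite arcs for every edge of $F$. Its directed pathwidth is the pathwidth
of $F$.

The {\em sequence graph} $G_Q$ has vertex set $\PLS(Q)$. It has an arc $(u,v)$,
$u\ne v$, whenever a bin for $u$ precedes a bin for $v$ in some sequence.

\begin{theorem}[\cite{GRW13}]\label{th-grw}
Every list $Q$ satisfies $\opt(Q)=w(G_Q)$.
\end{theorem}

\section{Digraph Models}\label{sec-models}

\subsection{The ring graph}

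Let $G$ be a digraph in which every vertex has an incoming and an outgoing arc.
For every arc $e=(u,v)$ we create two {\em exits} $e_1^+,e_2^+$ that belong to
$u$, two {\em entries} $e_1^-,e_2^-$ that belong to $v$, and two arcs
$(e_1^+,e_1^-)$ and $(e_2^+,e_2^-)$, called {\em links}. Exits and entries are
called {\em ports}. For every vertex $v$ we join its ports, in some order, by a
directed cycle $C_v$, the {\em ring} of $v$. Any digraph $H$ obtained in this
way is a {\em ring graph} of $G$. Since every ring has at least four vertices,
$H$ is an orientation of a simple cubic graph.

The next lemma is the reason for using two links per arc.

\begin{lemma}\label{lem-lower}
Every ring graph $H$ of $G$ satisfies $w(H)\ge w(G)+1$.
\end{lemma}

\begin{proof}
Take an optimal interval model of $H$ with distinct endpoints. The union of the
intervals of a ring is an interval. Otherwise some uncovered point would have
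intervals of the ring on both sides, and the ring would contain an arc from the
right side to the left side, which is impossible in an interval model.

Among the intervals of $C_v$, let $a_v$ be the {\em second} smallest left
endpoint and $b_v$ the largest right endpoint. Then $a_v<b_v$. If $(u,v)$ is an
arc of $G$, its two links show that two left endpoints in $C_u$ are at most
$b_v$. Hence $a_u\le b_v$, and the intervals $[a_v,b_v]$ form an interval model
of $G$.

The load of this model is attained at a left endpoint, say $a_u$. So at least
$w(G)$ rings, among them $C_u$, have an interval that contains $a_u$. Ring
$C_u$ has two such intervals. One starts at $a_u$, and the only interval that
starts earlier must reach $a_u$ because the union has no gap.
\end{proof}

For upper bounds we use linear orders of the ports. An arc is {\em forward} if
its tail precedes its head, and {\em backward} otherwise. A {\em gap} is the
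place between two consecutive ports. A {\em sweep} of $H$ is a linear order in
which all links are forward. Its {\em width} is the largest number of backward
arcs that cross one gap.

\begin{example}\label{ex-cube}
Let $G$ be the directed cycle of length two, so $w(G)=2$. The rings
$(1,2,3,4)$ and $(5,6,7,8)$ with the links $(1,8)$, $(2,7)$, $(5,4)$, $(6,3)$
form a ring graph of $G$, which is an orientation of the cube. The order
$1,2,5,6,7,8,3,4$ is a sweep of width 2 with backward arcs $(4,1)$ and $(8,5)$.
\end{example}

We call a ring graph {\em sorted} if every ring, read from a suitable port,
visits first all of its exits and then all of its entries.

\begin{lemma}\label{lem-sorted}
Every sorted ring graph of $G$ has a sweep of width at most $w(G)$.
\end{lemma}

\begin{proof}
Take an optimal interval model of $G$ with distinct endpoints. Put the exits of
$v$ at $\alpha(v)$ and the entries of $v$ at $\beta(v)$, each group in ring
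order. All links are forward. The only backward arc of $C_v$ leads from the
last entry to the first exit and spans $I(v)$.
\end{proof}

Sorting the ports may destroy planarity. To avoid this we use two observations:
a ring can also be swept against its direction at the same cost, and every
linear order of three objects follows one of the two directions of a cycle.

\begin{lemma}\label{lem-planar}
Let $F$ be a planar graph with all degrees in $\{1,2,3\}$ in which no two
vertices of degree 3 are adjacent, and let $G=\overleftrightarrow{F}$. In
polynomial time one can construct a planar ring graph of $G$ that has a sweep
of width at most $w(G)$.
\end{lemma}

\begin{proof}
Fix a plane drawing of $F$. For an edge $uv$ with arcs $e=(u,v)$ and $f=(v,u)$
we form the two {\em blocks}
\[
(e_1^+,e_2^+,f_2^-,f_1^-)\text{ at }u
\qquad\text{and}\qquad
(f_1^+,f_2^+,e_2^-,e_1^-)\text{ at }v.
\]
Ring $C_v$ runs through the blocks at $v$ in the clockwise order of the edges.
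Draw it as a small clockwise circle around $v$. Two adjacent circles run in
opposite directions where they face each other, and the $i$-th port of one
block is linked with the $(5-i)$-th port of the other. So the four links can be
drawn side by side along the edge, and the ring graph is planar.

To see that the sweep exists, take an optimal interval model of $G$ with
distinct endpoints. For every edge $uv$ the interval $I(u)\cap I(v)$ has
positive length. Choose a time $\tau_{uv}$ in it, with distinct times for
distinct edges. Call $v$ {\em positive} if its blocks, sorted by time, appear
in a rotation of their order on $C_v$, and {\em negative} otherwise. A negative
vertex has degree 3, and its blocks appear in a rotation of the reverse order.
Thus every edge has a positive end.

We list the edges by time. For an edge $uv$ with positive end $u$ we write down
\begin{enumerate}[(1)]
\item the two exits of the block at $u$, in ring order,
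\item the block at $v$, in ring order if $v$ is positive and reversed otherwise,
\item the two entries of the block at $u$, in ring order.
\end{enumerate}
All links are forward. The ports of a positive vertex appear as on one tour
along its ring, so the only backward arc of the ring leads from the last port
to the first. The ports of a negative vertex appear as on one tour against its
ring, so the backward arcs of the ring join successive ports of this tour.

In both cases a gap is crossed by exactly one backward arc of $C_v$ if $v$ has
ports on both sides of it, and by none otherwise. If $v$ has ports on both
sides, then $I(v)$ contains the time of the port immediately before the gap.
There are at most $w(G)$ such vertices.
\end{proof}

\subsection{Two queue systems}

We associate two lists with a ring graph $H$. The first is the {\em queue
system} $Q_H$ of \cite{GRW13}, which has a sequence $[z,z']$ for every arc
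$(z,z')$. It is a $(3,3,2)$-list with sequence graph $H$.

The second list $R_H$ has two pallets $t_a$ and $h_a$ for every arc $a$ of $H$,
which stand for its tail and its head, and a sequence $r_a=[t_a,h_a]$. For
every port $z$ with incoming ring arc $a$, outgoing ring arc $b$, and link $e$,
it also has the sequence
\[
r_z=\begin{cases}
[h_e,h_a,t_b] & \text{if $z$ is an entry,}\\
[h_a,t_b,t_e] & \text{if $z$ is an exit.}
\end{cases}
\]
So $R_H$ is a $(2,2,3)$-list. Its sequence graph arises from $H$ by replacing
each vertex by a triangle, with one corner for each incident arc. It is
therefore an orientation of a cubic graph, and it is planar if $H$ is planar.

\begin{lemma}\label{lem-contract}
Every ring graph $H$ satisfies $w(H)\le\opt(R_H)$.
\end{lemma}

\begin{proof}
By Theorem \ref{th-grw}, the sequence graph of $R_H$ has an interval model of
load $\opt(R_H)$. For a port $z$ with $r_z=[y_1,y_2,y_3]$ define
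\[
I(z)=\begin{cases}
[\,\alpha(y_3),\ \max_i\beta(y_i)\,] & \text{if $z$ is an entry,}\\
[\,\min_i\alpha(y_i),\ \beta(y_1)\,] & \text{if $z$ is an exit.}
\end{cases}
\]
Since $\alpha(y_i)\le\beta(y_j)$ for $i<j$, this interval is contained in
$I(y_1)\cup I(y_2)\cup I(y_3)$. Different ports use different pallets, so the
load does not increase. For every arc $a=(z,z')$ of $H$ we have
$\alpha(z)\le\alpha(t_a)\le\beta(h_a)\le\beta(z')$.
\end{proof}

\begin{lemma}\label{lem-process}
If $H$ has a sweep of width at most $p$, then $\opt(R_H)\le p+1$.
\end{lemma}

\begin{proof}
We empty the sequences $r_z$ in the order of the sweep. Between two ports we
maintain the following for every arc $a$.
\begin{itemize}
\item If no end of $a$ has been handled, no bin of $t_a$ or $h_a$ has been removed.
\item If only its tail has been handled, $t_a$ is closed and no bin of $h_a$ has
been removed.
\item If only its head has been handled, $r_a$ is empty, $h_a$ is closed, and
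$t_a$ is open.
\item If both ends have been handled, $t_a$ and $h_a$ are closed.
\end{itemize}
Thus the open pallets correspond to the backward arcs across the current gap.
Let $z$ be the next port, with $a,b,e$ as in the definition of $r_z$. Let
$s,s'\le p$ be the numbers of backward arcs across the gaps before and after
$z$, taken to be 0 at the ends of the order. We proceed as follows.
\begin{enumerate}[(1)]
\item If $z$ is an entry, remove the bins of $h_e$ from $r_z$ and $r_e$.
\item Remove the bin of $h_a$ from $r_z$. If $a$ is forward, remove the other
bin of $h_a$ from $r_a$.
\item Remove the bin of $t_b$ from $r_z$. If $b$ is backward, this closes
$t_b$. Otherwise remove the other bin of $t_b$ from $r_b$.
\item If $z$ is an exit, remove the bins of $t_e$ from $r_z$ and $r_e$.
\item If $a$ is backward, empty $r_a$. This opens $t_a$ and then closes $h_a$.
\end{enumerate}
As $e$ is forward, each of these bins is at the front when it is needed, and
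the invariant is restored. During (1) and (2) at most $s+1$ pallets are open.
After each of (3), (4), and (5) exactly $s'$ pallets are open, and during these
steps at most $s'+1$.
\end{proof}

\begin{theorem}\label{th-exact}
If a ring graph $H$ of $G$ has a sweep of width at most $w(G)$, then
\[
\opt(Q_H)=\opt(R_H)=w(H)=w(G)+1.
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem-lower}, \ref{lem-contract}, and \ref{lem-process} give
$w(G)+1\le w(H)\le\opt(R_H)\le w(G)+1$. Theorem \ref{th-grw} gives
$\opt(Q_H)=w(H)$.
\end{proof}

For the cube of Example \ref{ex-cube}, both lists need exactly 3 stack-up places.

\section{Hardness Results}\label{sec-hard}

We first show that each of the two restricted classes can simulate all lists.

\begin{theorem}\label{th-normal}
From any list $Q$ one can compute in polynomial time a $(2,2,3)$-list $Q'$ and
a $(3,3,2)$-list $Q''$ with $\opt(Q')=\opt(Q'')=\opt(Q)+1$.
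\end{theorem}

\begin{proof}
If $G_Q$ is acyclic, then $\opt(Q)=1$ and we take $Q'=Q''=([a,b],[b,a])$.
Otherwise we repeatedly delete from $G_Q$ a vertex without incoming or without
outgoing arcs. This does not change $w$, since the interval of such a vertex
can be placed before or after all others. Let $H$ be a sorted ring graph of the
remaining digraph. By Lemma \ref{lem-sorted} and Theorem \ref{th-exact} we can
take $Q'=R_H$ and $Q''=Q_H$.
\end{proof}

For the planar case we need three known results. Deciding whether the (edge)
search number of a graph is at most a given integer is NP-complete for planar
graphs of maximum degree 3 \cite{MS88}. The search number of a graph without
isolated vertices equals the vertex separation number of the graph obtained by
subdividing every edge twice \cite{EST94}. The vertex separation number equals
the pathwidth \cite{Kin92}.

\begin{theorem}\label{th-planar}
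The FIFO stack-up problem is NP-complete for $(2,2,3)$-lists and for
$(3,3,2)$-lists. In both cases this holds even if the sequence graph is an
orientation of a planar cubic graph.
\end{theorem}

\begin{proof}
Take a planar graph of maximum degree 3 without isolated vertices, and let $s$
be its search number. Subdividing every edge twice gives a graph $F$ of
pathwidth $s$ to which Lemma \ref{lem-planar} applies. Let $H$ be the resulting
planar ring graph. Since $w(\overleftrightarrow{F})=s+1$, Theorem
\ref{th-exact} gives $\opt(R_H)=\opt(Q_H)=s+2$. Both lists have the required
form and are computed in polynomial time.
\end{proof}

By Theorem \ref{th-grw} we obtain the following statement on digraphs.

\begin{corollary}
Given an orientation $H$ of a planar cubic graph and an integer $p$, it is
NP-complete to decide whether $\dpw(H)\le p$.
\end{corollary}

The two classes of Theorem \ref{th-planar} account for all hard cases.

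\begin{theorem}\label{th-dich}
Fix $c\ge2$ and $d,N\ge1$, where $\infty$ is allowed. The FIFO stack-up problem
for $(c,d,N)$-lists is NP-complete if
\[
\min\{c,d\}\ge2\text{ and }N\ge3,
\qquad\text{or}\qquad
\min\{c,d\}\ge3\text{ and }N\ge2.
\]
In all other cases it can be solved in polynomial time.
\end{theorem}

\begin{proof}
Hardness follows from Theorem \ref{th-planar}. Three cases remain, of which the
first two were noted in \cite{GRW15}. If $N=1$, then $G_Q$ has no arcs and
$\opt(Q)=1$. If $d=1$, it is optimal to empty the sequences one after another.
If $N=2$ and $\min\{c,d\}=2$, every vertex of $G_Q$ is incident with at most
two arcs. So each component is acyclic or a directed cycle. Hence $\opt(Q)=1$
if $G_Q$ is acyclic, and $\opt(Q)=2$ otherwise.
\end{proof}

Our transformation also preserves gaps. In a recent preprint, Bonnet
\cite[Theorem 1]{Bon26} shows the following for every fixed $\rho>1$. Given a
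cubic graph $F$ and a positive integer $s$, it is NP-hard to distinguish
pathwidth at most $s$ from pathwidth greater than $\rho s$. For a sorted ring
graph $H$ of $\overleftrightarrow{F}$, the value $\opt(R_H)=\opt(Q_H)$ is at
most $s+2\le3s$ in the first case and greater than $\rho s$ in the second. This
proves the next statement, which is the only one that depends on \cite{Bon26}.
It makes no claim about planar sequence graphs.

\begin{corollary}
For $(2,2,3)$-lists, and also for $(3,3,2)$-lists, it is NP-hard to approximate
the minimum number of stack-up places within any constant factor.
\end{corollary}

\section{Bounded FIFO stack-up systems}\label{sec-bounded}

In this section the number $k$ of sequences is small and their length is
unrestricted.

\subsection{Fixed number of sequences}

Let $f(x)$ be the number of open pallets in configuration $x$. Let $\Gamma_p$
be the {\em undirected} graph on the configurations with $f(x)\le p$, in which
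two configurations are adjacent if they differ by one bin. A path in $\Gamma_p$
may thus put bins back onto the conveyors. We show that this does not help. The
proof is the uncrossing argument of Bienstock and Seymour \cite{BS91}, which
Bar\'at \cite{Bar06} adapted to directed pathwidth, applied here to
configurations.

\begin{lemma}\label{lem-undirected}
We have $\opt(Q)\le p$ if and only if $\Gamma_p$ contains a path between the
initial and the final configuration.
\end{lemma}

\begin{proof}
A processing with $p$ places is such a path. For the converse, write $\wedge$
and $\vee$ for the componentwise minimum and maximum. Let $A(x)$ be the set of
pallets with a removed bin and $B(x)$ the set of pallets with a remaining bin.
Then $f(x)=|A(x)|+|B(x)|-m$. We have $A(x\vee y)=A(x)\cup A(y)$ and
$A(x\wedge y)\subseteq A(x)\cap A(y)$. The same holds for $B$ with $\wedge$ and
$\vee$ exchanged. Therefore
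\begin{equation}\label{eq-sub}
f(x\wedge y)+f(x\vee y)\le f(x)+f(y).
\end{equation}

Suppose there is a path of length $r$. Consider all sequences $x^0,\ldots,x^r$
of vertices of $\Gamma_p$, from the initial to the final configuration, with
\begin{equation}\label{eq-step}
\sum_{j=1}^k\max\{0,\,x^i_j-x^{i-1}_j\}\le1\qquad(1\le i\le r).
\end{equation}
Choose one that minimizes $\sum_i f(x^i)$ and, subject to this, the sum of all
coordinates.

Assume that $x^{i-1}\not\le x^i$ for some $i$. Then $1<i<r$. Condition
(\ref{eq-step}) is preserved if we replace $x^{i-1}$ by $x^{i-1}\wedge x^i$, and
also if we replace $x^i$ by $x^{i-1}\vee x^i$. If
$f(x^{i-1}\wedge x^i)\le f(x^{i-1})$, the first replacement contradicts our
choice. Otherwise $f(x^{i-1}\vee x^i)<f(x^i)$ by (\ref{eq-sub}), and the second
one does. So the sequence is nondecreasing, and omitting repetitions gives a
processing.
\end{proof}

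\begin{theorem}\label{th-space}
The FIFO stack-up problem can be decided deterministically in work-space
$\bigo(k\log n)$. In particular, it belongs to {\rm L} for every fixed $k$.
\end{theorem}

\begin{proof}
Graph $\Gamma_p$ has at most $(n+1)^k$ vertices, and its vertices and edges can
be recognized in space $\bigo(k\log n)$. Reingold \cite{Rei08} showed that
reachability in undirected graphs can be decided deterministically in space
logarithmic in the size of the graph. We run this algorithm on $\Gamma_p$ and
recompute each input bit when it is needed.
\end{proof}

\subsection{The number of sequences as a parameter}

For parameterized complexity we refer to \cite{DF99}. Our reduction goes
through an auxiliary problem.

A {\em barrier system} consists of {\em tracks} and {\em tests}. The tracks are
disjoint sequences of {\em barriers}, and each barrier $x$ has a level
$\lev(x)\in\{1,\ldots,D\}$. A {\em state} is a set of barriers that consists of
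one prefix of each track. Test $j\in\{1,\ldots,J\}$ has a level
$\lambda_j\in\{1,\ldots,D+1\}$, an integer weight $g_j(x)$ for every barrier
$x$, and an integer bound $s_j$. We require $\lambda_1=1$ and
\begin{equation}\label{eq-mono}
g_1(x)\ge g_2(x)\ge\cdots\ge g_J(x)\quad\text{for every barrier }x.
\end{equation}
A state $S$ {\em passes} test $j$ if $g_j(S):=\sum_{x\in S}g_j(x)\le s_j$. A
{\em run} is a chain of states
$\emptyset=S_0\subseteq S_1\subseteq\cdots\subseteq S_J$ such that, for every
$j\ge1$, state $S_j$ passes test $j$ and all barriers of $S_j\setminus S_{j-1}$
have level at least $\lambda_j$. All numbers are given in unary.

In the next lemma, large groups of pallets restrict when a sequence can move.
Large weights serve a similar purpose in the layout reductions of \cite{MS88}.

\begin{lemma}\label{lem-barrier}
From a barrier system with $r$ tracks one can compute in polynomial time an
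integer $p$ and a list $Q$ of $r+1$ sequences with two bins per pallet, such
that $\opt(Q)\le p$ if and only if the system has a run.
\end{lemma}

\begin{proof}
There is one sequence for each track and one further sequence, the {\em clock}.

{\em Shared pallets.} Let $K=\max_{j,x}|g_j(x)|$, and put $g_0(x)=K$ and
$g_{J+1}(x)=-K$. For every barrier $x$ and $0\le j\le J$ we create
$g_j(x)-g_{j+1}(x)$ pallets, each with one bin in a block $X_x$ and one bin in
a block $Y_j$. Suppose that exactly the blocks $Y_0,\ldots,Y_{j-1}$ and $X_x$,
$x\in S$, have been removed. Then $x$ accounts for $K+g_j(x)$ open pallets if
$x\in S$, and for $K-g_j(x)$ otherwise. So the number of open shared pallets is
\[
\gamma_j+2g_j(S),\qquad\text{where }\gamma_j=\sum_x\,(K-g_j(x)).
\]
It is at most $\theta_j:=\gamma_j+2s_j$ if and only if $S$ passes test $j$. Let
$M$ be the maximum of $\theta_1,\ldots,\theta_J$ and the total number of shared
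pallets. Put $U=M+1$ and $p=DU+M$, so that $p<(D+1)U$.

{\em Private pallets.} All other pallets have both bins in one sequence. The
{\em height} of a sequence is the number of its open private pallets. To
{\em go to height $h$} means to append either first bins of new private
pallets or second bins of open ones, until the height is $h$.
\begin{itemize}
\item The sequence of a track is built as follows. For each barrier $x$ in
turn, go to height $(D+1-\lev(x))U$ (the {\em summit} of $x$), append $X_x$,
and go to height 0.
\item The clock is built as follows. For $j=1,\ldots,J$, go to height
$(\lambda_j-1)U$ ({\em valley} $j$), go to height $DU$, append $Y_{j-1}$, and go
to height $p-\theta_j\ge DU$ ({\em peak} $j$). Finally go to height 0 and
append $Y_J$.
\end{itemize}

Suppose there is a run. We process the clock and stop in each valley $j$ to
process the barriers of $S_j\setminus S_{j-1}$ one after another. Their levels
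are at least $\lambda_j$, so the sum of the heights stays at most $DU$ and at
most $p$ pallets are open. The sum exceeds $DU$ only when the clock is near a
peak $j$. There it is at most $p-\theta_j$, and at most $\theta_j$ shared
pallets are open. When the clock is empty, we process the remaining barriers
one after another. This needs at most $DU+M=p$ places as well.

Conversely, take a processing with $p$ places. Let $S_j$ consist of the
barriers whose summit has been reached when the clock arrives at peak $j$. At
this moment every other sequence has height less than $U$. So $X_x$ is
completely removed for $x\in S_j$ and untouched for $x\notin S_j$. At most
$\theta_j$ shared pallets are open, hence $S_j$ passes test $j$. For $j\ge2$
the clock has height at least $(\lambda_j-1)U$ between the peaks $j-1$ and $j$.
Every $x\in S_j\setminus S_{j-1}$ therefore satisfies
\[
(\lambda_j-1)U+(D+1-\lev(x))U\le p<(D+1)U,
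\]
that is, $\lev(x)\ge\lambda_j$. For $j=1$ this holds because $\lambda_1=1$.
\end{proof}

An {\em elimination forest} of a CNF formula is a rooted forest on its
variables in which the variables of each clause lie on one path from a root to
a leaf. Roots have depth 1. We assume that clauses are nonempty and contain no
variable twice. The next lemma stores the values of $\ell$ successive variables
of such a path in two tracks that make complementary choices.

\begin{lemma}\label{lem-sat}
Let $\varphi$ be a CNF formula, given with an elimination forest of depth $D$,
and let $\ell\ge1$. In time $(2^\ell|\varphi|)^{\bigo(1)}$ one can compute a
barrier system with $2\lceil D/\ell\rceil$ tracks that has a run if and only if
$\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Number the variables $1,\ldots,\nu$ in preorder. Let $P(v)$ consist of $v$ and
its ancestors. {\em Layer} $i$ consists of the variables of depths
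$(i-1)\ell+1,\ldots,i\ell$, and those of depth $(i-1)\ell+1$ are its {\em top}
variables.

\smallskip
{\em Tracks.} We define words over the variables by
\[
W(v)=C(v)\;v\;C(v),
\]
where $C(v)$ is the concatenation of the words $W(u)$ for the children $u$ of
$v$ that lie in the layer of $v$. Such concatenations are always taken in
increasing order of $u$. Each layer gets a first and a second track. Both spell
the concatenation of the words $W(u)$ for the top variables $u$ of the layer.
Each occurrence of a letter $v$ is a barrier of level $\dep(v)$. The number $b$
of barriers satisfies $2\nu\le b\le2^\ell\nu$.

\smallskip
{\em Intended states.} Let $E(u)$ and $E'(u)$ be the concatenations of the
words $W(y)$ with $y<u$ and with $y>u$, respectively. Here $y$ ranges over the
top variables of the layer of $u$ if $u$ is a top variable, and over the
siblings of $u$ otherwise.

For $a\colon P(v)\to\{0,1\}$ we define a state $S(v,a)$. Suppose a layer meets
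$P(v)$ in $u_1,\ldots,u_t$, from top to bottom. For any
$\epsilon_1,\ldots,\epsilon_t\in\{0,1\}$, each of its tracks is the word
\begin{equation}\label{eq-prefix}
E(u_1)\,\bigl(C(u_1)u_1\bigr)^{\epsilon_1}\cdots
E(u_t)\,\bigl(C(u_t)u_t\bigr)^{\epsilon_t}
\end{equation}
followed by the word
\begin{equation}\label{eq-rest}
C(u_t)\,\bigl(u_tC(u_t)\bigr)^{1-\epsilon_t}E'(u_t)\cdots
\bigl(u_1C(u_1)\bigr)^{1-\epsilon_1}E'(u_1).
\end{equation}
State $S(v,a)$ takes the prefix (\ref{eq-prefix}), with $\epsilon_i=a(u_i)$ in
the first track and $\epsilon_i=1-a(u_i)$ in the second. In a layer below that
of $v$ it takes all letters smaller than $v$. By the preorder numbering these
form a prefix.

The state $S^-(v,a)$ is defined in the same way, except that the exponent of
$C(v)v$ is 0 in both tracks. It depends only on the values of the proper
ancestors of $v$. We obtain $S(v,a)$ from it by adding $C(v)v$ in one of the
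two tracks, as chosen by $a(v)$. Note that $S^-(1,a)=\emptyset$. We need four
facts.

\begin{enumerate}[(i)]
\item {\em The number of occurrences of each letter in $S(v,a)$ does not depend
on $a$.}

Indeed, each factor $C(u_i)u_i$ is taken in exactly one of the two tracks.

\item {\em If $n_i$ is the number of occurrences of $u_i$ that $S(v,a)$ takes
from the first track, then $a(u_i)=n_i-(n_1+\cdots+n_{i-1})$.}

For $h<i$ the word $C(u_h)$ contains $u_i$ exactly $2^{i-h-1}$ times. So
$n_i=a(u_i)+\sum_{h<i}2^{i-h-1}a(u_h)$, and by induction this sum equals
$n_1+\cdots+n_{i-1}$.

\item {\em In each track, the first letter smaller than $v$ outside $S^-(v,a)$,
if there is one, is a proper ancestor of $v$.}

Layers below that of $v$ have no such letter. In (\ref{eq-rest}), the word
$C(u_t)$ is empty unless $u_t=v$, and the words $C(v)$ and $E'(u_i)$ contain
only letters greater than $v$. So a smaller letter can occur only in a factor
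$u_iC(u_i)$ with $u_i\ne v$, and this factor begins with a proper ancestor.

\item {\em Let $v>1$ and $a\colon P(v-1)\to\{0,1\}$. Then
$S(v-1,a)\subseteq S^-(v,a)$, and every barrier of the difference has a letter
smaller than $v$ and level at least $\dep(v)$.}

Note that $P(v-1)$ contains all proper ancestors of $v$. If $v-1$ is the parent
of $v$, the two states are equal. Otherwise $v-1$ is the last variable in the
subtree of the sibling, or root, $y$ that precedes $v$. The states agree in the
layers above that of $v$. In the layer of $v$ we have $E(v)=E(y)W(y)$, so in
each track they differ by a suffix of $W(y)$. In the lower layers $S(v-1,a)$
contains only letters smaller than $v$, while $S^-(v,a)$ contains all of them.
\end{enumerate}

{\em Tests.} The tests come in rounds $v=1,\ldots,\nu$ and are numbered
consecutively. Round $v$ has two {\em position tests}, followed by one test for
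each clause whose largest variable is $v$. The first test of the round has
level $\dep(v)$ and {\em threshold} $z=v$. All others have level $D+1$ and
threshold $z=v+1$.

Let $L=b+1$. In test $j$, a barrier has {\em base weight} $-jL$ if its letter
is smaller than $z$, and 1 otherwise. The {\em base inequality} says that the
base weight of the state is at most that of $S(v,a)$, which by (i) does not
depend on $a$. A position test is just its base inequality. Since $L>b$, we get:
\begin{itemize}
\item[($*$)] A state that passes a position test of round $v$ contains at least
as many letters smaller than $z$ as $S(v,a)$. If these numbers are equal, it
contains at most $|S(v,a)|$ barriers.
\end{itemize}

A clause with the set $V^+$ of positive and the set $V^-$ of negated variables
is satisfied by $a$ if and only if
\[
\sum_{u\in V^-}a(u)-\sum_{u\in V^+}a(u)\le|V^-|-1.
\]
If $v$ is its largest variable, all its variables lie in $P(v)$. Substituting
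(ii) turns the condition into a linear inequality on states. Its weights have
absolute value at most $\nu$ and vanish for letters outside $P(v)$. The test of
the clause is the sum of this inequality and the base inequality. Hence
$S(v,a)$ passes it if and only if $a$ satisfies the clause.

The thresholds never decrease. So a barrier has weight 1 in an initial segment
of the tests, and a weight in $[-jL-\nu,-jL+\nu]$ in every later test $j$.
Since $L>2\nu$, condition (\ref{eq-mono}) holds. Also $\lambda_1=1$, and all
numbers are polynomial in $2^\ell|\varphi|$.

\smallskip
{\em Correctness.} If $a$ satisfies $\varphi$, we use the state $S(v,a)$ for
all tests of round $v$. By (iv), and since the barriers of $C(v)v$ have level
at least $\dep(v)$, this is a run.

Conversely, take a run. No barrier has level $D+1$, so the run uses a single
state $T_v$ throughout round $v$. Put $T_0=\emptyset$. We choose
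$a(1),a(2),\ldots$ in turn such that $T_v=S(v,a)$. Suppose this has been done
up to $v-1$, and let $S^-=S^-(v,a)$.

By (iv) we have $T_{v-1}\subseteq S^-$, so all barriers of $T_v\setminus S^-$
have level at least $\dep(v)$. By (iii), none of them has a letter smaller than
$v$. Now ($*$) for the first test shows that $T_v$ and $S^-$ contain the same
barriers with letters smaller than $v$. By (iv), the other barriers of $S^-$
already lie in $T_{v-1}$. Hence $S^-\subseteq T_v$, and the second part of
($*$) gives
\[
|T_v\setminus S^-|\le|C(v)|+1.
\]
By ($*$) for the second test, $T_v\setminus S^-$ contains an occurrence of $v$.
Both tracks of the layer of $v$ continue after $S^-$ with $C(v)v$. So
$T_v\setminus S^-$ is exactly this word in one of them, and $T_v=S(v,a)$ for
the corresponding value $a(v)$.

As these states pass all clause tests, $a$ satisfies $\varphi$.
\end{proof}

The class W[SAT] contains every W[$t$]. Its defining problem asks whether a
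Boolean formula has a satisfying assignment with exactly $\kappa$ true
variables, where $\kappa$ is the parameter \cite{DF99}. The defining problem of
the class XSLP of Bodlaender, Groenland, and Pilipczuk \cite{BGP22} is binary
constraint satisfaction, parameterized by the depth $\kappa$ of a given
elimination forest of the constraint graph.

\begin{theorem}\label{th-wsat}
Parameterized by the number $k$ of sequences, the FIFO stack-up problem is
{\rm W[SAT]}-hard and {\rm XSLP}-hard under fpt-reductions, even if every
pallet has exactly two bins.
\end{theorem}

\begin{proof}
Let $I$ be an instance of one of the two defining problems, and let
$\ell=\lceil\log_2|I|\rceil$. We may assume $\kappa\le|I|$. It suffices to
compute in polynomial time an equivalent CNF formula with an elimination forest
of depth $\kappa\ell+\bigo(\ell)$. Lemmas \ref{lem-sat} and \ref{lem-barrier}
then give an equivalent list of polynomial size with $k\le2\kappa+\bigo(1)$.

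For binary constraint satisfaction, replace every variable of the given forest
by a path of $\ell$ bits that encode its value. Add one clause for each invalid
code and one for each forbidden pair of values.

For W[SAT], introduce $\kappa$ groups of $\ell$ bits. Replace the $i$-th
variable of the formula by the statement that some group encodes $i$. Add the
condition that the groups encode pairwise distinct valid indices. The result is
a formula of polynomial size in $\kappa\ell$ variables. By Spira's construction
\cite{Spi71}, it can be converted in polynomial time into an equivalent formula
of fan-in at most two and of depth logarithmic in its size, which is
$\bigo(\ell)$.

We apply the usual Tseitin encoding. It has a variable for every node of this
formula. Its clauses tie each inner node to its children, tie each leaf to its
bit, and require the root to be true. The elimination forest begins with a path
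that contains the $\kappa\ell$ bits and the root. For every inner node, the
children form a path of at most two variables, which is attached to the lower
end of the path that contains the node. The variables of each clause then lie
on one path from the root to a leaf, and the depth is $\kappa\ell+\bigo(\ell)$.
\end{proof}

\section{Conclusions and Outlook}

Two bins per pallet make the FIFO stack-up problem NP-complete for sequences of
length three, and W[SAT]-hard in $k$ for sequences of unbounded length. Theorem
\ref{th-dich} answers the question of \cite{GRW13} on the number of bins per
pallet and the question of \cite{GRW15} on the number of sequences per pallet.

Our results leave two questions open. The first is the exact complexity in the
parameter $k$, between the lower bounds of Theorem \ref{th-wsat} and the space
bound of Theorem \ref{th-space}. The second is whether the optimum can be
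approximated within a constant factor in polynomial time if the sequence graph
is planar.

\end{document}
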